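# Bounded-Memory Rewards Express Exactly the ω-Regular Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which tasks can be given to a model-free reinforcement learning (RL) algorithm as a state-based reward with bounded memory. Bozkurt, Wang, Zavlanos and Pajic showed that a Büchi automaton and two state-dependent discount factors suffice for linear temporal logic (LTL), and their construction applies to all ω-regular tasks. We prove the converse. Suppose that a Borel task reduces to reward maximization in every unknown finite Markov decision process (MDP), using $n$ memory states, arbitrary rewards, and discount factors bounded away from zero. Then no finite MDP distinguishes the task from the language of a good-for-MDPs parity automaton with $n$ states. Hence the two-discount construction is universal, and the least memory of a reward is the least size of such an automaton, up to one state. We also find the exact number of discount factors that each task requires.

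## I. Introduction

Control tasks are usually described by their acceptable behaviors, whereas RL algorithms maximize a reward. To use model-free RL for synthesis, one must therefore design a reward whose optimal policies maximize the probability of acceptable behavior. This must be done without knowing the transition probabilities.

For LTL and other ω-regular tasks, the standard method runs an automaton alongside the MDP and rewards the product. An early construction based on Rabin conditions [1] can yield suboptimal policies, as shown in [2], where a correct reduction based on random termination is given. Bozkurt et al. [3] reward the accepting states of a Büchi automaton and discount them differently from the other states. For each MDP, this is correct once the two discount factors are close enough to $1$, at suitably different rates. Any good-for-MDPs automaton [4] can be used, and parity conditions can be handled with more discount factors [5], [6].

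The limits of this method are less well understood. Existing impossibility results concern rewards without memory [7], [8], rewards placed on a given Rabin automaton [9], or one parameter setting that must serve all transition probabilities [10]. The last obstacle can be avoided with average rewards whose memory grows with the MDP [11]. The preferences that a single reward and discount function represent exactly are axiomatized in [12], but Büchi objectives arise only as limits of these.

There are also characterizations of parity and ω-regular objectives by the memory of optimal policies [13], [14]. These rely on games on infinite graphs. In finite MDPs, even non-regular tasks can have memoryless optimal policies [15]. Thus none of these results tells us whether carefully tuned real numbers can express more than automata, or express the same tasks with less memory.

We show that they can do neither. We allow the reward designer to use the identities of the states, and to retune the rewards, discounts and memory updates for every finite list of candidate environments. The designer must keep the memory bounded and the discount factors bounded away from zero. We prove the following.

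* A task has such rewards if and only if it is equivalent on finite MDPs to an ω-regular task. Rewards with $n$ memory states yield a good-for-MDPs parity automaton with $n$ states (Theorem 1).
* Every such reward construction can be replaced by that of [3], at a polynomial cost in memory (Corollary 1).
* With deterministic memory, the number of discount factors needed is the alternation depth of the task. If the agent may guess, one factor suffices exactly for co-Büchi tasks, and two are needed otherwise (Theorem 2).

The proof first turns rewards into nonnegative costs, using lotteries as in von Neumann–Morgenstern utility theory and potential-based shaping [16]. It then passes to an ordered field with infinitesimals, a familiar device for vanishing discounts [17], and reads a parity condition from the orders of magnitude of the parameters. The last step adapts the conditioning of Markov chains in [18].

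Sec. II defines the model. Sec. III proves the results, Sec. IV applies them to three families of tasks, and Sec. V concludes.

## II. Preliminaries and Problem Statement

Fix a finite alphabet $\Sigma$. A *task* is a Borel set $L\subseteq\Sigma^\omega$.

### A. Markov Decision Processes and Reward Machines

**Definition 1.** A *frame* consists of finite sets $S$ of states and $A$ of actions, and a labeling $\ell:S\to\Sigma$. An *MDP* on the frame assigns a distribution on $S$ to each pair in $(S\cup\{s_0\})\times A$, where $s_0\notin S$ is the start state. The *trace* of a path $s_0s_1s_2\dots$ is $\ell(s_1)\ell(s_2)\dots$. A *chain* is an MDP with one action.

If the start state carries a label $a$, as in [3], our results apply to the task $\{w:aw\in L\}$.

We write $\Pr^{\max}_M(L)$ for the supremum, over all policies, of the probability that the trace of $M$ lies in $L$. For a chain $C$ we write $\Pr_C(L)$. A finite-memory policy induces a chain. A chain almost surely enters a bottom strongly connected component (BSCC) and takes all transitions of that component infinitely often [19].

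The chain $C_s$ generates the future of $C$ after state $s$. The chain $uC$ emits the word $u$ on new states and then runs $C$. A *lasso* $uv^\omega$ is viewed as a chain with $|u|+|v|$ states.

**Definition 2.** A *reward machine* over $S$ (cf. [20]) consists of a finite memory set $Q$, an initial state $q_0\in Q$, transitions $\Delta\subseteq Q\times S\times Q$, rewards $r:\Delta\to\mathbb R$, and discount factors $\gamma:\Delta\to[\frac12,1)$. Every pair $(q,s)$ has at least one transition. The machine is *deterministic* if every pair has exactly one.

In state $(s,q)$ of the product, the agent picks an action, observes the next state $s'$, and picks a transition $(q,s',q')\in\Delta$. The *return* of a sequence of transitions is

$$\sum_{i\ge1}r(e_i)\prod_{j<i}\gamma(e_j).$$

The second choice models the $\epsilon$-moves of [3]. Each $\epsilon$-move can be merged with the following step, keeping its target in memory.

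A *memoryless* policy picks the action as a function of $(s,q)$ and the transition as a function of $(q,s')$. It is *optimal* if it maximizes the expected return from every product state. Such policies exist [21], and they are what Q-learning seeks. The constant $\frac12$ in Definition 2 can be replaced throughout by any fixed number in $(0,1)$.

### B. Parity Automata

**Definition 3.** A *parity automaton* $\mathcal A$ has a finite state set $Q$, an initial state, transitions $T\subseteq Q\times\Sigma\times Q$, and a positive integer priority on each transition. An infinite run is accepting if the least priority that occurs infinitely often is even. The words with an accepting run form $L_{\mathcal A}$.

Transitions may be missing. Adding one rejecting sink makes the automaton *complete*. Büchi automata use the priorities $2,3$, and co-Büchi automata use $1,2$. A *cycle* is the set of transitions of a nonempty reachable closed walk. Its *status*, accepting or rejecting, is given by its least priority.

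Let $\mathrm{Acc}_{\mathcal A}(M)$ be the largest probability with which an agent in $M$ can build an accepting run, choosing each transition upon seeing the next state. It is attained by a memoryless policy on the product [22]. The automaton is *good for MDPs* (GFM) [4] if $\mathrm{Acc}_{\mathcal A}(M)=\Pr^{\max}_M(L_{\mathcal A})$ for all $M$. Deterministic automata are GFM.

Parity automata recognize exactly the ω-regular languages and can be determinized. Two ω-regular languages with the same lassos are equal [23]. We also use the uniformization theorem [24], [25] in the following form.

**Fact 1.** *For every parity automaton there is an ω-regular set of accepting runs, viewed as words over $T$, that contains exactly one run on each accepted word.*

### C. Problem Statement

A machine is *correct* for $L$ on $M$ if every optimal memoryless policy of the product satisfies $L$ with probability $\Pr^{\max}_M(L)$.

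**Definition 4.** A task is *$n$-rewardable* if, for every frame and every finite set of MDPs on it, some machine with at most $n$ memory states is correct on all of them. It is *rewardable* if this holds for some $n$. We add *deterministically* if the machines can be chosen deterministic. We add *with $k$ discount factors* if $\gamma$ takes at most $k$ values in each machine.

The finite set represents the designer's uncertainty about the dynamics. The requirement is weak. It is met by any construction with a guarantee like that of [3], namely correctness on each MDP once a parameter passes an MDP-dependent threshold.

Two tasks are *equivalent* if they have the same value of $\Pr^{\max}_M$ for every $M$. They then also have equal probabilities under every finite-memory policy. Correctness therefore depends only on the equivalence class of a task, and no finer classification is possible.

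**Problem 1.** Determine the rewardable tasks, and the memory and number of discount factors that each requires.

## III. Characterization of Rewardable Tasks

**Theorem 1.** *Let $L$ be a task.*

*(a) If $L$ is $n$-rewardable, then it is equivalent to the language of a GFM parity automaton with at most $n$ states. If $L$ is deterministically $n$-rewardable, the automaton can be chosen deterministic.*

*(b) If $L$ is equivalent to the language of a GFM parity automaton with $n$ states, then it is $(n+1)$-rewardable, and deterministically so if the automaton is deterministic.*

*In particular, a task is rewardable if and only if it is equivalent to an ω-regular language.*

Part (a) is the new direction. Part (b) is essentially known [3], [5], [6], and we prove it first in the form needed later.

### A. Rewards from Automata

A *$k$-grading* gives each automaton transition $t$ a level $j(t)\in\{1,\dots,k\}$ and a bit $b(t)$. In every cycle, the transitions of least level must have bit $1$ if the cycle is accepting and bit $0$ otherwise.

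**Lemma 1.** *Let $\mathcal A$ be a complete GFM automaton with a $k$-grading, and let $L$ be equivalent to $L_{\mathcal A}$. Run $\mathcal A$ on the labels with*

$$r(t)=b(t)\,\eta^{j(t)},\qquad \gamma(t)=1-\eta^{j(t)}.$$

*For each MDP, this machine is correct for $L$ for all sufficiently small $\eta>0$.*

*Proof.* Fix a memoryless policy, and stop the process at each transition $t$ with probability $\eta^{j(t)}$. The expected return is the probability of stopping at a transition with bit $1$.

The process stops before entering a BSCC with probability $O(\eta)$. In a BSCC of least level $j$ it survives for $O(\eta^{-j})$ expected steps, so it stops at a level above $j$ with probability $O(\eta)$. Hence the expected return tends to the probability of an accepting run.

There are finitely many memoryless policies. For small $\eta$, every optimal one therefore attains $\mathrm{Acc}_{\mathcal A}(M)=\Pr^{\max}_M(L_{\mathcal A})$. By equivalence it is optimal for $L$. ∎

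For a Büchi automaton, give accepting transitions level $1$ and bit $1$, and all others level $2$ and bit $0$. This is the scheme of [3], written on transitions, with $\gamma_B=1-\eta$ and $\gamma=1-\eta^2$.

### B. From Rewards to Calibrated Costs

In this subsection and the next, $L$ is $n$-rewardable and *nontrivial*, meaning that $\Pr_C(L)$ is not the same for all chains. Correctness only constrains which policies are optimal. We first show that it also determines the values.

**Lemma 2.** *Let $S$ be a finite labeled set in which every letter occurs, let $\mathcal C$ be a finite set of chains with states in $S$, and let $\varepsilon>0$. There is a machine over $S$, with at most $n$ memory states and with costs $c\ge0$ in place of rewards, whose least expected discounted cost satisfies*

$$|J(C)-(1-\Pr\nolimits_C(L))|\le\varepsilon\qquad(C\in\mathcal C).$$

*Its transitions and discount factors are restrictions of those of a machine provided by Definition 4.*

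*Proof.* Call an MDP a *gadget* if all actions have the same effect at $s_0$. Gadgets on disjoint state sets can be mixed by entering one at random. Write $p(G)=\Pr^{\max}_G(L)$. This quantity is affine under mixing, and so is the optimal return $V(G)$ of any machine.

Let $U_s$ be the gadget that first enters $s\in S$ and then lets the agent choose each next state freely in $S$. Put $\mathcal G=\mathcal C\cup\{U_s:s\in S\}$. On three new disjoint state sets, take chains with $p(G^-)<p(G^0)<p(G^+)$. For $G^0$ we can mix copies of the other two.

Choose $\tau\in(0,1)$ so small that $p(\tau G+(1-\tau)G^0)$ lies strictly between $p(G^-)$ and $p(G^+)$ for all $G\in\mathcal G$. Put $\delta=\tau\varepsilon/4$. Let $X$ range over $G^0$ and these mixtures. For each $X$, choose mixtures $H_X^-,H_X^+$ of $G^-$ and $G^+$ with

$$p(X)-\delta<p(H_X^-)<p(X)<p(H_X^+)<p(X)+\delta .$$

For each of the pairs $(G^-,G^+)$, $(H_X^-,X)$ and $(X,H_X^+)$, form the MDP whose first action selects one member of the pair. Put these finitely many MDPs on one frame, repeating actions and making unused states absorbing. Take a machine that is correct on all of them.

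In each pair, the first member has strictly smaller $V$. Otherwise some optimal memoryless policy would select it, contradicting correctness. Let $\phi$ be the affine map, with slope $\beta>0$, such that $\phi(V(G^\pm))=p(G^\pm)$. Then $\phi\circ V=p$ on mixtures of $G^-$ and $G^+$, so $|\phi(V(X))-p(X)|<\delta$ for all $X$. Solving for the component $G$ of a mixture gives

$$|\phi(V(G))-p(G)|\le2\delta/\tau=\varepsilon/2\qquad(G\in\mathcal G).\tag{1}$$

Restrict the machine to $S$. Let $h(q)$ be the largest return of an infinite sequence of consecutive transitions starting at $q$. Then $h(q_0)=\max_sV(U_s)$. Also $\max_sp(U_s)=1$, since the agent can spell a word of $L$. By (1), $|\phi(h(q_0))-1|\le\varepsilon/2$.

For $e=(q,s,q')$ define

$$c(e)=\beta\big(h(q)-r(e)-\gamma(e)h(q')\big)\ge0 .$$

The discounted sum telescopes, so $J(C)=\phi(h(q_0))-\phi(V(C))$. The claim follows from (1). ∎

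We next combine these machines into one that serves all chains. Let $\mathbb F=\mathbb R^I/\mathcal U$ be an ultrapower of the reals: two families of reals indexed by $I$ are identified if they agree on a member of the ultrafilter $\mathcal U$. This is an ordered field containing $\mathbb R$.

Write $a\ll b$ if $|a|<\varepsilon b$ for all real $\varepsilon>0$, and $a\approx b$ if $a-b\ll1$. Every element bounded in absolute value by a real is $\approx$ a unique real, its *standard part*.

A *numbering* of a chain assigns distinct integers $x(s)$ to its states.

**Lemma 3.** *There are an ultrapower $\mathbb F$, a complete transition set $T\subseteq Q\times\Sigma\times Q$ with $|Q|\le n$, a state $q_0$, and elements $c_x(t)\ge0$ and $d_x(t)\in(0,\frac12]$ of $\mathbb F$, for $x\in\mathbb Z$ and $t\in T$, with the following properties.*

*(i) For each $t$, the map $x\mapsto c_x(t)$ is monotone.*

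*(ii) Let $C$ be any numbered chain. On entering $s$ with memory $q$, let the agent choose $t=(q,\ell(s),q')\in T$, with cost $c_{x(s)}(t)$ and discount factor $1-d_{x(s)}(t)$. Then the least expected cost satisfies*

$$J(C)\approx1-\Pr\nolimits_C(L).\tag{2}$$

*If the machines of Definition 4 are deterministic, so is $T$. If they have at most $k$ discount factors, then $d$ takes at most $k$ values.*

*Proof.* Let $I$ be the set of pairs $(\mathcal C,N)$ of a finite set of chains and a positive integer, ordered componentwise. Let $\mathcal U$ contain all the sets $\{i':i'\ge i\}$.

Fix $(\mathcal C,N)$ and take $K$ large. Let $S=\Sigma\times\{1,\dots,K\}$, labeled by the first coordinate. Apply Lemma 2, with $\varepsilon=1/N$, to all label-preserving injective copies in $S$ of chains from $\mathcal C$. Each $y\le K$ determines a transition set

$$T_y=\{(q,a,q'):(q,(a,y),q')\in\Delta\},$$

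together with costs and discounts on it.

By the pigeonhole principle and repeated use of the Erdős–Szekeres theorem, for large $K$ there are $y_{-N}<\dots<y_N$ with the same set $T_y$, along which the cost of each transition is monotone. For $|x|\le N$, let $c_x(t)$ and $1-d_x(t)$ be the cost and discount at $y_x$. For other $x$, use arbitrary admissible values.

Name the memory states by integers up to $n$. There are then finitely many possibilities for $Q$, $q_0$, $T$ and the directions of monotonicity, so these are constant on a member of $\mathcal U$. The parameters define elements of $\mathbb F$ satisfying (i) and the last two assertions. A given numbered chain has error at most $1/N$ at all sufficiently large indices, which gives (2). ∎

Costs in $\mathbb F$ are computed coordinatewise. A fixed chain has finitely many memoryless policies, so one of them is optimal from all product states over $\mathbb F$ as well.

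The next lemma shows that whether a cost is infinitesimal depends on the transition probabilities only through their support.

**Lemma 4.** *Consider a finite Markov chain with real probabilities in which every state is reachable. Give each state $e$ a cost $c(e)\ge0$ and a discount factor $1-d(e)\in[\frac12,1)$ in $\mathbb F$. For a BSCC $B$, let $c_B$ and $d_B$ be the maxima of $c$ and $d$ on $B$. The expected discounted cost $J$ satisfies $J\approx0$ if and only if $c(e)\ll1$ for all $e$ and $c_B\ll d_B$ for all $B$.*

*Proof.* It suffices to show, for real parameters, that $J$ is within constant factors of $\max\{\max_ec(e),\max_Bc_B/d_B\}$, with constants depending only on the chain. Let $\kappa-1$ bound the expected time to enter a BSCC, and all expected hitting and return times within BSCCs.

The expected cost before entering a BSCC is at most $\kappa\max_ec(e)$. Inside $B$, cut the path after each visit to a fixed state with $d=d_B$. Piece $i\ge0$ has expected length at most $\kappa$ and accumulated discount at most $(1-d_B)^i$. The expected cost in $B$ is thus at most $\kappa c_B/d_B$.

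Conversely, let $J_e$ be the expected cost from $e$. Each state is reached along a fixed path of positive probability, and each discount factor is at least $\frac12$. So $J$ is at least a positive constant times $J_e$, and $J_e\ge c(e)$. If $e\in B$ has cost $c_B$, considering the first return to $e$ gives $J_e\ge c_B+(1-\kappa d_B)J_e$. Hence $J_e\ge c_B/(\kappa d_B)$. ∎

Equation (2) concerns averages, but we need infinitesimal cost on the successful paths themselves. The next two lemmas bridge this gap. For a finite word $u$, define a function on chains by $p_u(C)=\Pr_{uC}(L)$.

**Lemma 5.** *Let a numbered chain consist of a finite tree rooted at $s_0$, whose leaves lead into pairwise disjoint chains. Suppose that a branch of positive probability spells $u$ and enters $C'$. Then the expected cost of an optimal policy, conditioned on that branch, is $\approx1-p_u(C')$.*

*Proof.* Given the branch, the policy is a memoryless policy for $uC'$ with the inherited numbering. Its conditional cost therefore exceeds $J(uC')\approx1-p_u(C')$ by a nonnegative amount. By (2) for the whole chain, the average of these amounts is $\approx0$. There are finitely many branches, each with a positive real probability, so every amount is $\approx0$. ∎

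**Lemma 6.** *There are at most $n+2$ distinct functions $p_u$. Moreover, for every chain $C$, the variables $X_i=p_{\ell(s_1)\cdots\ell(s_i)}(C_{s_i})$ satisfy $\Pr(X_i=1)\to\Pr_C(L)$.*

*Proof.* A constant $p_u$ equals $0$ or $1$, as evaluation on a lasso shows.

A nonconstant $p_u$ has infimum $0$ and supremum $1$. Indeed, conditioning a chain on a finite path gives another chain, and by Lévy's zero–one law the conditional probabilities of an event converge almost surely to its indicator. Hence two distinct nonconstant functions $p_u,p_v$ are never related by an increasing affine map. Three chains witness this: two on which $p_u$ differs determine the only candidate map, and if that map is increasing, a third refutes it.

Suppose that $n+1$ words have distinct nonconstant functions. Collect witnesses $C_1,\dots,C_m$ for all pairs, on disjoint numbered states. For each of the words $u$, consider the chain that emits $u$ and then enters a uniformly random $C_j$.

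On $u$, an optimal policy accumulates a cost $\alpha\ge0$ and a discount $\rho\in[2^{-|u|},1]$, and reaches some memory state $q$. Let $J_q(C_j)$ be the least cost of $C_j$ from $q$. Lemma 5 gives

$$\alpha+\rho J_q(C_j)\approx1-p_u(C_j)\qquad(j\le m).$$

All terms are nonnegative, so each has a standard part, and that of $\rho$ is positive. Two of the words reach the same $q$. Taking standard parts shows that their functions are related by an increasing affine map on $C_1,\dots,C_m$, a contradiction.

Thus all the $X_i$ take values in one finite set. They converge almost surely to the indicator of $L$ by Lévy's law, so they almost surely equal it from some time on. ∎

### C. Design of the Parity Automaton

For $\theta>0$ in $\mathbb F$, let

$$E(\theta)=\{t\in T: c_x(t)\ll\theta\text{ for some }x\in\mathbb Z\}.$$

These sets increase with $\theta$. By monotonicity, if $t\in E(\theta)$, then $c_x(t)\ll\theta$ for *infinitely many* $x$.

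Whenever $c_x(t)\ll d_x(t)$, call $t$ a *witness* for the set $E(d_x(t))$. List the sets that have a witness as $E_1\supsetneq\dots\supsetneq E_g$, and let $W_j\subseteq E_j$ be the set of witnesses for $E_j$.

The automaton $\mathcal A$ has states $Q$, initial state $q_0$, transitions $E(1)$, and priorities

$$\Omega(t)=\min\big(\{2j-1:t\notin E_j\}\cup\{2j:t\in W_j\}\cup\{2g+1\}\big).$$

Let $\mathrm{Inf}$ be the set of transitions that a run takes infinitely often. Since the $E_j$ are nested, the run is accepting exactly when

$$\mathrm{Inf}\subseteq E_j\quad\text{and}\quad\mathrm{Inf}\cap W_j\neq\emptyset\quad\text{for some }j.\tag{3}$$

**Lemma 7.** *For every chain, $\Pr_C(L)\le\mathrm{Acc}_{\mathcal A}(C)$.*

*Proof.* Unfold the first $i$ steps of $C$ into a tree, and attach a new copy of $C_{s_i}$ to each leaf. Number the resulting chain and take an optimal policy. An agent in $C$ can simulate it by remembering the first $i$ states.

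On a branch with $X_i=1$, the conditional cost is $\approx0$ by Lemma 5. Apply Lemma 4 to the Markov chain of pairs (state, chosen transition) on this branch. All transitions used lie in $E(1)$.

In any BSCC, choose a pair $(s,t)$ that maximizes $\theta=d_{x(s)}(t)$. Every cost in the BSCC, including that of $(s,t)$, is $\ll\theta$. So all transitions of the BSCC lie in $E(\theta)$, and $t$ is a witness for this set. By (3), the run is almost surely accepting.

Thus $\mathrm{Acc}_{\mathcal A}(C)\ge\Pr(X_i=1)$ for all $i$, and Lemma 6 completes the proof. ∎

The reverse direction faces two difficulties. An accepting run may depend on the future of the trace. Also, different transitions may be cheap at different numbers $x$. We resolve both by generating the traces with a chain whose states reveal the run.

**Lemma 8.** *For every chain, $\Pr_C(L_{\mathcal A})\le\Pr_C(L)$.*

*Proof.* Assume $\Pr_C(L_{\mathcal A})>0$. Select one accepting run on each accepted word by Fact 1. Let $\mathcal D$ be a complete deterministic parity automaton over the alphabet $T$ that recognizes the selected runs. For a state $y$ of $\mathcal D$, let $z(s,y)$ be the probability that the trace of $C_s$ is the label sequence of some word accepted by $\mathcal D$ from $y$.

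Let $t_1,\dots,t_i$ carry the labels of $s_1,\dots,s_i$ and lead $\mathcal D$ to $y_i$. Consider the event that the path begins with $s_1\dots s_i$, its trace is accepted, and its selected run begins with $t_1\dots t_i$. Since the selected run is unique, this event has probability $\Pr(s_1\dots s_i)\,z(s_i,y_i)$.

Conditioned on $L_{\mathcal A}$, the triples $(s_i,t_i,y_i)$ therefore form a finite chain $C'$. The transition probability between consistent triples is

$$P(s,s')\,z(s',y')/z(s,y),$$

where $P$ is the transition matrix of $C$. Each state of $C'$ carries a single transition of $\mathcal A$, and these transitions almost surely form an accepting run.

Condition $C'$ further on a finite path of positive probability that ends on first entering a BSCC $B$. The result is a chain $C''$ consisting of a path of new states followed by $B$. The transitions carried by $B$ satisfy (3). Hence there are a state of $B$, carrying some $t$, and an integer $x$ with the following property: for $\theta=d_x(t)$, we have $c_x(t)\ll\theta$, and all transitions carried by $B$ lie in $E(\theta)$.

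Give that state the number $x$. Give each other state of $B$ a number at which its transition has cost $\ll\theta$. Give each state of the initial path a number at which its transition has cost $\ll1$. Each of these other states has infinitely many suitable numbers, so all numbers can be chosen distinct.

By Lemma 4, the policy that always takes the carried transition has cost $\approx0$. So (2) gives $\Pr_{C''}(L)=1$. Averaging over the countably many finite paths gives $\Pr_{C'}(L)=1$. This says that $\Pr_C(L\mid L_{\mathcal A})=1$. ∎

*Proof of Theorem 1.* (a) Since $L$ is rewardable, $\Pr^{\max}_M(L)$ is always attained by a finite-memory policy. If all chains give $L$ the same probability, lassos show that it is $0$ or $1$. Then $L$ is equivalent to $\emptyset$ or $\Sigma^\omega$, and one state suffices.

Otherwise, Lemmas 7 and 8 give, for every chain,

$$\Pr\nolimits_C(L)\le\mathrm{Acc}_{\mathcal A}(C)\le\Pr\nolimits_C(L_{\mathcal A})\le\Pr\nolimits_C(L).$$

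All three quantities are thus equal. Both $L$ and $L_{\mathcal A}$ have optimal finite-memory policies in every MDP, so they are equivalent.

To see that $\mathcal A$ is GFM, fix a finite-memory policy that is optimal for $L_{\mathcal A}$ in $M$, and let $C$ be the induced chain. The agent can track the state of $C$. Hence $\mathrm{Acc}_{\mathcal A}(M)\ge\mathrm{Acc}_{\mathcal A}(C)=\Pr^{\max}_M(L_{\mathcal A})$, and the reverse inequality always holds. Finally, $\mathcal A$ is deterministic whenever $T$ is.

(b) Complete the automaton. Use the priorities as levels, with bit $1$ on even priorities, and apply Lemma 1. ∎

**Corollary 1.** *Let $L$ be $n$-rewardable with $k\le\infty$ discount factors. Then the two-discount scheme of [3] is correct for $L$, on each MDP for all small $\eta$, using a Büchi automaton with at most $n(1+\min\{k,n^2|\Sigma|\})+1$ states.*

*Proof.* The trivial tasks need one state. Otherwise $g\le\min\{k,|T|\}$, since the $E_j$ are nonempty, nested, and determined by values of $d$.

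Take an initial copy of $\mathcal A$ with no accepting transitions. For each $j$, add a copy with transitions $E_j$, of which those in $W_j$ are accepting. Allow each transition of the initial copy to move to its target state in any copy, and add a sink. By (3), the language is $L_{\mathcal A}$.

This automaton is GFM: follow a memoryless policy attaining $\mathrm{Acc}_{\mathcal A}(M)$, and switch to the appropriate copy on entering an accepting BSCC. Lemma 1 now applies. ∎

### D. The Number of Discount Factors

In a complete deterministic parity automaton, consider the longest sequence of cycles $Z_1\subset\dots\subset Z_m$ of alternating status. The *alternation depth* $m(L)$ of an ω-regular language is the least such length over all complete deterministic parity automata for $L$. In fact, the length is the same for all of them [26].

**Theorem 2.** *Let $L$ be ω-regular.*

*(a) $L$ is deterministically rewardable with $k$ discount factors if and only if $k\ge m(L)$.*

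*(b) $L$ is rewardable with two discount factors. It is rewardable with one if and only if a co-Büchi automaton recognizes it.*

*Proof.* Both claims are immediate for $\emptyset$ and $\Sigma^\omega$. Every other ω-regular language is nontrivial, since it and its complement both contain lassos.

(a) For sufficiency, we construct an $m(L)$-grading of an automaton attaining $m(L)$. Two cycles of the same status that share a state have a union of that status. So within any cycle $Z$, the maximal subcycles of the opposite status share no states.

To process $Z$ at level $j$, give level $j$ to its transitions outside these subcycles, with the bit matching the status of $Z$. Then process the subcycles at level $j+1$. Start with the maximal cycles at level $1$. Transitions on no cycle get level $1$ and bit $0$.

At most $m(L)$ levels are used. Given any cycle $Y$, let $Z$ be the deepest processed cycle containing it, and let $j$ be its level. The subcycles processed inside $Z$ share no states, so $Y$ contains a transition of level $j$. That transition lies in no subcycle of $Z$ of the opposite status, so $Y$ has the status of $Z$. We thus have a grading, and Lemma 1 applies.

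For necessity, take the deterministic $T$ of Lemma 3. Its product with a complete deterministic parity automaton for $L$ again recognizes $L$. The product therefore has alternating cycles $Z_1\subset\dots\subset Z_m$ with $m=m(L)$.

Let $u$ lead to a state on $Z_1$. Let $v_i$ label a closed walk at that state using exactly $Z_i$. Number the positions of $u,v_1,\dots,v_m$ with distinct integers, and use these numbers in all the lassos below. Let $\rho_i$ be the product of the discount factors along $v_i$, and put $J_i=J(uv_i^\omega)$. Summing geometric series gives

$$J\big(u(v_{i+1}v_i)^\omega\big)=\frac{(1-\rho_{i+1})J_{i+1}+\rho_{i+1}(1-\rho_i)J_i}{(1-\rho_{i+1})+\rho_{i+1}(1-\rho_i)} .$$

The lasso on the left has the status of $Z_{i+1}$. By (2), its cost is $\approx J_{i+1}$, while $|J_i-J_{i+1}|\approx1$. The weight of $J_i$ is therefore infinitesimal. Since $\rho_{i+1}\ge2^{-|v_{i+1}|}$, we obtain $1-\rho_i\ll1-\rho_{i+1}$.

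Let $D_i$ be the largest value of $d$ along $v_i$. Then $D_i\le1-\rho_i\le|v_i|D_i$, so $D_1\ll\dots\ll D_m$. These values are distinct, and hence $k\ge m$.

(b) Two factors suffice by Theorem 1(b) and Corollary 1.

Suppose that one factor suffices. Then $d$ is constant in Lemma 3, so $g=1$ and $W_1=E_1$. Condition (3) becomes the co-Büchi condition $\mathrm{Inf}\subseteq E_1$. Equivalent ω-regular languages have the same lassos, so $L=L_{\mathcal A}$.

Conversely, a co-Büchi language has a complete deterministic co-Büchi automaton [27]. Let $E_1=W_1$ be its transitions of priority $2$, and apply the construction in the proof of Corollary 1. In the resulting GFM automaton, the cycles in the added copy accept and all others reject. Giving bit $1$ exactly to the transitions inside that copy defines a $1$-grading. ∎

**Remark 1.** The lower bounds use only the orders of magnitude of $d$. They remain valid if each discount is a product of a bounded number of factors drawn from $k$ values. They therefore also cover constructions that discount $\epsilon$-moves as separate steps.

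**Remark 2.** Suppose that a machine is correct on finitely many MDPs under the long-run average criterion. It is then also correct with a constant discount factor near $1$, because the discount-optimal memoryless policies are then average-optimal [21]. By Theorems 1 and 2, state-based average rewards with bounded memory express only tasks equivalent to co-Büchi languages.

## IV. Case Studies

### A. Repeated Reachability

Consider the task $\square\lozenge a$ of visiting $a$ infinitely often, over $\Sigma=\{a,b\}$. It is not a co-Büchi language. By Theorem 2(b), no construction with bounded memory and a single discount factor is correct for it on all MDPs. This holds for every choice of automaton, state-based rewards and discount factor. The second discount factor of [3] is thus necessary already for the simplest patrolling task.

### B. Frequency and Delay Constraints

Suppose that a robot must be in region $a$ more than half of the time, in the sense that the lower limit of the frequency of $a$ exceeds $\frac12$. This task has memoryless optimal policies in every finite MDP [15].

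It contains $(a^{N+N!}b^N)^\omega$ but not $(a^Nb^N)^\omega$, and no complete deterministic parity automaton with $N$ states separates these words. By Theorem 1 it is not rewardable. So a task may require unbounded memory in the reward although it requires none in the policy.

Next, suppose that $a$ must recur with bounded gaps, with the bound left unspecified. This task has the same lassos as $\square\lozenge a$, so the latter is the only ω-regular language to which it could be equivalent. Under fair coin flips, the two have probabilities $0$ and $1$. This task is therefore not rewardable either.

### C. A Choice Among Goals

Over the alphabet $\{a_1,b_1,\dots,a_N,b_N\}$, consider the Rabin task

$$\bigvee_{i\le N}\big(\lozenge\square\neg a_i\wedge\square\lozenge b_i\big).$$

It is shown in [9] that rewards for Rabin conditions need some additional memory. We can now say exactly how much they need in the deterministic case.

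The Zielonka tree of this condition has $N!$ leaves, since each branch repeatedly picks a remaining index $i$ and deletes first $a_i$ and then $b_i$. The smallest deterministic parity automaton has as many states as this tree has leaves [28]. Its reachable part must be complete, because every finite word extends to a word of the task.

By Theorem 1(a) and Lemma 1, deterministic rewards need exactly $N!$ memory states. If the agent may guess $i$, then $N+2$ states suffice: an initial state, one state per goal, and a sink.

## V. Conclusion

We proved that bounded-memory rewards with state-dependent discounting express the ω-regular tasks and nothing more, up to differences that finite MDPs cannot detect. Memory states correspond to automaton states, and for deterministic machines, discount factors correspond to alternations of acceptance. The construction of Bozkurt et al. [3] therefore reaches the full expressive power of this class with the fewest possible discount factors.

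Our proof does not cover machines that read actions or pairs of successive states, update their memory at random, or use discount factors tending to zero. We leave open whether any of these features makes a non-regular task rewardable.
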